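# Tracking Whittle Indices under Arbitrarily Varying Transition Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds for non-stationary restless multi-armed bandits (RMABs) grow with the variation of the transition kernels. They become vacuous when the kernels change substantially in every episode. A Whittle index policy, however, uses only one number per state. In this paper, we determine what can be achieved when these numbers vary slowly and the kernels need not.

For an episodic arm whose Whittle indices have total variation $D$, we give a model-free, polynomial-time algorithm whose Lagrangian dynamic regret over $T$ episodes is
$$T^{2/3}\Big(\frac{D}{p\kappa^2}\Big)^{1/3}+\sqrt{\frac{T}{p\kappa^2}},$$
up to logarithms and factors polynomial in the size of the arm. Here $p$ is the smallest probability of visiting a state, and $\kappa$ measures how strictly the arm is indexable. The variation of the kernels does not appear. We prove a lower bound that matches in all four of $T$, $D$, $p$ and $\kappa$. In particular, if either $p$ or $\kappa$ is unrestricted, learning can take exponentially long even when the indices never change.

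For the stationary discounted index the answer is different. Estimating one index to constant accuracy can require order $\sigma^{-2}$ episodes, where $\sigma$ is the smallest distance between any two distinct indices, and this order is attainable.

## 1 Introduction

An RMAB consists of $N$ Markov decision processes (MDPs), called arms, of which at most $M$ may be activated in each time slot. Optimal control is PSPACE-hard [2]. Whittle [1] proposed to charge a price for activation, to find for each state the price at which the two actions tie, and to activate the arms for which this price is highest. This index policy is asymptotically optimal under suitable conditions [3] and is widely used in scheduling.

Shisher, Tripathi, Chiang and Brinton [4] study how to learn the indices when the kernels are unknown and change between episodes. They estimate each kernel over a sliding window and compute indices from an optimistic estimate. Under a visitation assumption, they give a regret bound of order $T^{2/3}V_n^{1/3}$ for an arm with kernel variation $V_n$. They list lower bounds, and sub-linear regret under rapidly varying kernels, as open problems.

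Some quantity must be stable for sub-linear dynamic regret to be possible. The indices are a natural candidate:

- A kernel has quadratically many parameters, while there is only one index per state. A kernel can therefore move a long way while its indices stay fixed.
- In a server that works through tasks of decreasing value, the index of a task does not depend on the mix of tasks that follow it. That mix may change completely in every episode (Section 2.3).

This leads to the following question:

> ***Can an efficient algorithm achieve dynamic regret that depends on the variation of the Whittle indices, however fast the transition kernels change?***

Kernel estimation does not answer it. Each kernel is observed along a single trajectory, and an average of kernels with equal indices need not have those indices. Values and action gaps can also change in every episode. Only the price at which each gap vanishes is stable.

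### 1.1 Outline and Summary of Contributions

- **Algorithm Design.** Algorithm 1 locates each index by bisection on a randomly shifted grid of prices. It never estimates a kernel, and it uses $O(S)$ operations per episode for an arm with $S$ states.

- **Dynamic Regret Analysis.** We prove the rate in the abstract for arbitrary kernel variation (Theorems 1–2). When the index variation is unknown, the bound acquires an additional term of order $T^{3/4}$ (Theorem 3).

- **Lower Bound.** The rate is minimax optimal in $T$, $D$, $p$ and $\kappa$ (Theorem 4). For a fixed kernel, regret need not depend on $p$ or $\kappa$ at all. Their appearance is the cost of assuming stability of the indices alone.

- **Stationary Indices.** For the infinite-horizon discounted index, learning to accuracy $\varepsilon$ takes at most order $\min\{\varepsilon,\sigma\}^{-2}$ episodes. The dependence on the separation $\sigma$ cannot be improved (Theorem 5).

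- **Scheduling Application.** Under the per-slot activation constraint, we bound the loss in actual reward relative to the Whittle policy that knows every kernel (Theorem 6).

### 1.2 Related Works

For a fixed unknown kernel, Whittle indices can be learned by optimism [5], Q-learning [17] or neural networks [18]. The closest work to ours is [4]. Other results for non-stationary RMABs and scheduling depend on the variation of the model or on its number of changes [6, 7, 8]. The same holds in general reinforcement learning [9, 10], and the bound of [11] grows with the total distance of the kernels from a fixed one. These guarantees are at least linear in $T$ when the kernels change by a constant amount in every episode.

For bandits without states, regret can be bounded by the number of changes of the best arm [12, 13]. For MDPs with arbitrary transitions, Tian et al. [14] prove a lower bound exponential in the horizon; see [15, 16] for recent results in that model. We use their device of relabeling states in every episode. Their construction relies on reaching states where the action no longer matters. Our lower bound must hide the optimal action while every state keeps a prescribed index and is strictly indexable.

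Several ingredients of our algorithms are standard: backward rollouts [19], action centering [20], restarts [23], Bandit-over-Bandit tuning [24], and the computation of indices in sorted order [26]. Randomly shifted grids and thresholds appear in geometric approximation [21] and in reproducible learning [22]. Here we apply them to the price, to stop errors from compounding across time slots.

## 2 Online Problem Setting

There are $T$ episodes of $H$ slots. The state space of an arm is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, one per slot, with $S$ states in total. Any arm takes this form once its state is paired with the slot number.

In episode $t$, arm $n$ follows a kernel $P_{n,t}$, which includes the law of the first state. Action $a\in\{0,1\}$ in state $s$ gives a reward in $[0,1]$ with mean $r_n(s,a)$. The kernels are fixed in advance and unknown. The decision maker (DM) observes states and rewards and need not know $r_n$.

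### 2.1 Lagrangian Relaxation

For a discount factor $\gamma\in(0,1]$ and a price $\lambda$, the value of a single-arm policy $\pi$ is
$$U(\pi,P,\lambda)=\mathbb E\sum_{h=1}^H\gamma^{h-1}(r_h-\lambda a_h).$$
Before each episode a price $\lambda_t\in[0,H]$ is announced. It may depend on the past in any way. At higher prices, never activating is optimal. We study the dynamic regret
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\sum_{n=1}^N\Big[\max_\pi U(\pi,P_{n,t},\lambda_t)-U(\pi_{n,t},P_{n,t},\lambda_t)\Big].\tag{1}$$

Shisher et al. compare with the saddle value of the Lagrangian. That value is at most the dual function at $\lambda_t$, so (1) bounds their regret from above. Since (1) is a sum over arms, we drop $n$ when discussing one arm.

### 2.2 Whittle Index Policy

Let $Q_t(s,a,\lambda)$ be the optimal action value for the rest of episode $t$, discounted from the slot of $s$. The advantage of activation is
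$$I_t(s,\lambda)=Q_t(s,1,\lambda)-Q_t(s,0,\lambda).$$

**Definition 1 ($\kappa$-Indexability).** Let $\kappa\in(0,1]$. An arm is $\kappa$-indexable in episode $t$ if every state $s$ has a number $W_t(s)$, its *Whittle index*, such that
$$\frac{I_t(s,\lambda)}{W_t(s)-\lambda}\ge\kappa\qquad\text{for all real }\lambda\ne W_t(s).$$

The function $I_t(s,\cdot)$ is piecewise linear, with slope $-1$ near $\pm\infty$. Hence some $\kappa>0$ exists whenever each of these functions has exactly one zero. The Whittle index policy activates the $M$ arms whose current states have the largest indices.

### 2.3 The Transition Kernel Model

We assume that every arm is $\kappa$-indexable in every episode.

**Coverage.** We assume that, in every episode and under every policy, each state is visited with probability at least $p>0$. This is a slot-by-slot version of the visitation assumption in [4].

**Non-Stationarity.** The index variation and the kernel variation of arm $n$ are
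$$D_n=\sum_{t<T}\max_s|W_{n,t+1}(s)-W_{n,t}(s)|,\qquad V_n=\sum_{t<T}\max_{s,a}\|P_{n,t+1}(\cdot|s,a)-P_{n,t}(\cdot|s,a)\|_1.$$
No restriction is placed on $V_n$.

**Lemma 1.**

(a) *We have $|W_t(s)|\le H$ and $|I_t(s,\lambda)|\le H|W_t(s)-\lambda|$.*

(b) *If a policy takes suboptimal actions at price $\lambda$ only in states with $|W_t(s)-\lambda|\le y$, then it loses at most $H^2y$.*

(c) *We have $D_n\le 2H^3V_n/\kappa$.*

*Proof.* See Appendix A.1.

There is no converse to (c). Suppose that serving a task of type $s$ earns mean reward $c(s)$ and replaces it by a task of no greater mean, while idling earns nothing and keeps the task. In every slot, with probability $\kappa$, the type is instead redrawn uniformly. The first type is also uniform, so coverage holds.

In $I_t$, the redraw acts as a further discount. For $\lambda\ge c(s)$, no later task is worth serving, so $I_t(s,\lambda)=c(s)-\lambda$. For $\lambda<c(s)$, idling loses at least a $\kappa$ fraction of a value that is at least $c(s)-\lambda$. Thus $W_t(s)=c(s)$ for every replacement law, and $D_n=0$ is compatible with $V_n=\Theta(T)$.

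## 3 Online Learning of Whittle Indices with Known Index Variation

To decide whether $W_t(s)$ exceeds a price $\mu$, the DM can randomize the action at $s$ and then follow a policy that is optimal at $\mu$. The expected difference in returns has the correct sign under every kernel.

The difficulty is that this policy depends on the indices of later states. An error of size $y$ in those indices can bias the comparison by $H^2y$, and hence move the estimate at $s$ by $H^2y/\kappa$. Iterating this bound over the layers gives an exponential factor.

We avoid the amplification by testing all states on one random grid. A random price is unlikely to lie very near any index. The optimal policy at that price can then be learned *exactly*, one layer at a time.

### 3.1 Randomly Shifted Cells

The episodes are divided into windows of length $w$. Put $L=\lceil\log_2w\rceil$ and $\iota=\ln(2Sw^3)$.

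In each window, draw $\xi$ uniformly from $[0,2H)$. The *root cell* is $[-H-\xi,\,3H-\xi)$, which contains every index. Repeated halving gives cells of levels $j=0,\dots,L$, with lengths $\ell_j=4H2^{-j}$. Each state holds one cell, and any two held cells are equal or disjoint.

### 3.2 Online Whittle Indices

Order the states so that later layers come first.

> **Algorithm 1: Whittle Bisection (one arm)**
>
> At the start of each window, draw $\xi$, discard all data, and give every state the root cell, unmarked. In each episode $t$:
>
> 1. Activate in states whose cell lies to the right of $\lambda_t$. Idle in states whose cell lies to the left.
> 2. Suppose $\lambda_t$ lies in a held cell $C$ with midpoint $\mu$. If $C$ has level below $L$, its first unmarked holder $s$ is *under test*, and the action at $s$ is a fair coin flip. In the other holders of $C$, activate if the state is marked "right" and idle otherwise.
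> 3. If $s$ is visited, in slot $h$, record
> $$Y=(2a_h-1)\sum_{h'\ge h}\gamma^{h'-h}(r_{h'}-\mu a_{h'}).$$
> 4. After recording, let $Z$ be the sum of the $k$ values recorded for $s$ in $C$. If $|Z|\ge4H^2\sqrt{2k\iota}$, mark $s$ "right" if $Z>0$ and "left" otherwise.
> 5. Once all holders of $C$ are marked, move each to its marked half of $C$ and erase these marks.

### 3.3 Regret Analysis

Fix a window, and let $d$ be the largest change of any index between two of its episodes. Let $\Delta$ be the largest distance between an index $W_t(s)$ and a cell held by $s$, over all states and all times in the window. Let $X_t$ be the length of the held cell containing $\lambda_t$, with $X_t=0$ if there is none.

**Lemma 2.** *For any adaptively chosen real prices,*
$$\mathbb E\Delta\le2LSd+\frac{4H}{w},\qquad \mathbb E\sum_tX_t\le4LSwd+256\,LSH^2\sqrt{\frac{\iota w}{p\kappa^2}}+8H.$$

*Proof Sketch.* A test is reliable unless some index sweeps across the midpoint of its cell or of an ancestor. At level $j$ this has probability $O(Sd/\ell_j)$. All resulting errors stay inside a cell of length $\ell_j$, so the two factors cancel. A reliable test at distance $y$ from the index lasts about $H^4/(p\kappa^2y^2)$ episodes, and we average this over the shift. See Appendix A.2.

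**Theorem 1.** *For any window sizes $w_n\le T$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\sum_{n=1}^N\tilde O\Big(SH^2w_nD_n+\frac{SH^4\,T}{\kappa\sqrt{p\,w_n}}\Big).$$

To balance the two terms, define
$$w(D)=\min\Big\{T,\Big\lceil\Big(\frac{T^2}{p\kappa^2D^2}\Big)^{1/3}\Big\rceil\Big\},\qquad \Psi(D)=T^{2/3}\Big(\frac{D}{p\kappa^2}\Big)^{1/3}+\sqrt{\frac{T}{p\kappa^2}},$$
with $w(0)=T$.

**Theorem 2.** *With $w_n=w(D_n)$, and whatever the kernel variations $V_n$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\sum_{n=1}^N\tilde O\big(SH^4\,\Psi(D_n)\big).$$

The same procedure estimates all the indices.

**Corollary 1.** *Run one window, always feeding the algorithm a price in a longest held cell. Let $\hat W(s)$ be the midpoint of the final cell of $s$. Then*
$$\mathbb E\max_{s,t}|\hat W(s)-W_t(s)|\le\tilde O\Big(Sd+\frac{SH^2}{\kappa\sqrt{pw}}\Big).$$

*Proofs.* See Appendix A.3.

## 4 Online Learning of Whittle Indices with Unknown Index Variation

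When $D_n$ is unknown, we select the window by the Bandit-over-Bandit method [24]. Let $\tau$ be the smallest power of two that is at least $\sqrt T$. In each block of $\tau$ episodes, EXP3 [25] picks $w\in\{1,2,4,\dots,\tau\}$. Algorithm 1 is run afresh with this window, and its total return, net of activation prices, is reported to EXP3.

**Theorem 3.** *If the prices are fixed in advance, this procedure satisfies*
$$\mathrm{Reg}(T)\le\sum_{n=1}^N\tilde O\Big(SH^4\Big[\Psi(D_n)+\frac{T^{3/4}}{\kappa\sqrt p}\Big]\Big).$$
*It needs no knowledge of $D_n$, $p$ or $\kappa$.*

*Proof.* See Appendix A.4.

## 5 Regret Lower Bound

For a fixed kernel and price, regret $\mathrm{poly}(S,H)\sqrt T$ is attainable, up to logarithms, without coverage or indexability [27]. One might therefore expect $p$ and $\kappa$ to be artifacts of our algorithm. They are not.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $T\ge C$, $\kappa\le1/7$, $p\le(\ln T)^{-C}$ and $\max\{1,D\}\le p\kappa^2T$. There is an arm with $\gamma=1$, known deterministic rewards and $S,H\le(\ln T)^C$ on which, at the constant price $1/2$, every algorithm has*
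$$\mathrm{Reg}(T)\ge\Psi(D)/(\ln T)^C$$
*for some sequence of $\kappa$-indexable kernels with coverage $p$ and index variation at most $D$.*

*Proof Sketch.* In each slot, a secret bit places the index at one end of a known interval. The higher index requires a bonus for activation, and paying this bonus would reveal the bit. The arm instead credits a hidden wallet with a *ticket*, whose worth is a bump function of the price.

The ticket is confiscated at the next wrong action in a slot whose interval contains the bump. Confiscation enlarges $|I_t|$ without moving its zero. A DM who knows the bits keeps the tickets, while a learner almost never cashes one. Each bonus spills into neighboring intervals, so we chain intervals of geometrically decreasing length until the bonus is too small to detect.

Information then leaks only in the last slots. These are reached with probability about $p$, and their advantages have slope about $\kappa$. See Appendices A.5 and A.6.

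Take $D=0$ and $p\kappa^2=1/T$. The regret is then $T/\mathrm{polylog}(T)$ on an arm of size $\mathrm{polylog}(T)$, although no index ever moves. This happens with $\kappa=1/7$, and also with $p=(\ln T)^{-C}$. So if either assumption is dropped, the number of episodes needed is exponential in a power of the size of the arm.

## 6 The Stationary Discounted Index

The index of Section 2 is exact for the episodic problem. It is also common, as in [4], to use one state space for all slots and to define $I_t$ and $W_t$ by the infinite-horizon Bellman equation with $\gamma<1$. We call this the *stationary index*. Put $G=1/(1-\gamma)$. In this section, coverage means that each state is visited within the first $H/2$ slots with probability at least $p$, under every policy.

There is now no last layer from which to start, and a new parameter enters. Call the indices *$\sigma$-separated* if any two of them are equal or differ by at least $\sigma$.

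**Theorem 5.** *Consider sequences of $\kappa$-indexable kernels with coverage $p$ that share the same $\sigma$-separated stationary indices.*

(a) *Let $0<\varepsilon\le\min\{\sigma,1\}$ and $H\ge CG\ln(2G/(\kappa\varepsilon))$, for a large absolute constant $C$. With high probability, a polynomial-time algorithm estimates every index within $\varepsilon$ using $\tilde O\big(S^2G^7/(p\kappa^5\varepsilon^2)\big)$ episodes.*

(b) *Let $J\ge1$, $\sigma=2^{-J-2}$ and $H\ge4$. There is a family with $\kappa=1/7$, $G\le\mathrm{poly}(J)$ and $S,1/p\le H\,\mathrm{poly}(J)$ with the following property. Every algorithm that uses at most $\sigma^{-2}/256$ episodes misses a specified index by at least $1/4$, with probability at least $1/4$, on some member of the family.*

*Proof.* See Appendix A.7.

Part (b) contrasts with Corollary 1, which needs no separation. It also contrasts with the case of a fixed kernel, where one can simply estimate the kernel.

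## 7 Scheduling Application

We return to episodic indices and impose the per-slot constraint. Let $D=\sum_nD_n$ and $\sigma\in(0,1]$. Let $T_\sigma$ count the episodes in which two different arms have states in the same layer whose indices differ by less than $\sigma$.

**Theorem 6.** *Given $\sigma$, $D$, $p$ and $\kappa$, there is a polynomial-time policy that activates at most $M$ arms in every slot. Its expected total reward falls short of that of the Whittle index policy with known kernels by at most*
$$NH\,T_\sigma+\mathrm{poly}(N,S,H,1/p,1/\kappa,\ln T)\Big(\sigma^{-2}+\sqrt{TD/\sigma^3}\Big).$$

*Proof.* See Appendix A.8.

If the indices are constant and separated across arms, the loss is polylogarithmic in $T$, even when every episode has new kernels.

## 8 Conclusions and Future Work

Under coverage and strict indexability, slow variation of the Whittle indices is enough for efficient learning, however fast the kernels change. The minimax regret is $\Psi(D)$, up to logarithms and factors polynomial in the size of the arm.

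We have not determined the best powers of $S$ and $H$, or removed the $T^{3/4}$ term from Theorem 3. The optimal rate under the per-slot constraint also remains open.

## Appendix

### A.1 Proof of Lemma 1

(a) Each $Q_t(s,a,\cdot)$ is a maximum of affine functions with slopes in $[-H,0]$. Hence $I_t(s,\cdot)$ is $H$-Lipschitz, and by continuity it vanishes at $W_t(s)$.

At price $H$, we have $Q_t(s,1,H)\le0\le Q_t(s,0,H)$. At price $-H$, starting idle gives up a subsidy of $H$ relative to always activating, and gains at most $H$ in rewards. So $I_t(s,H)\le0\le I_t(s,-H)$, which gives $|W_t(s)|\le H$.

(b) Telescoping the Bellman equation shows that the loss of a policy equals
$$\mathbb E\sum_h\gamma^{h-1}|I_t(s_h,\lambda)|\,\mathbf 1\{a_h\text{ is suboptimal}\}.\tag{2}$$
Now apply (a).

(c) Let $\delta_t$ be the $t$-th term of $V_n$. For $|\lambda|\le H$, the optimal values in a layer have span at most $2H^2$. Backward induction gives $|Q_{t+1}-Q_t|\le H^3\delta_t$. Therefore
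$$\kappa|W_{t+1}(s)-W_t(s)|\le|I_{t+1}(s,W_t(s))|\le2H^3\delta_t.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

**The shift.** Let $R_s$ be the smallest closed interval containing all values of $W_t(s)$ in the window. Its length is at most $d$. Call a cell of level below $L$ *unsafe* if its midpoint lies in some $R_s$. Call a cell *clean* if neither it nor any ancestor is unsafe. Let $\Gamma$ be the length of the longest unsafe cell, or $0$ if there is none.

For $j\ge1$, the level-$j$ midpoints lie on a lattice of spacing $\ell_j$ with a uniform offset. The level-$0$ midpoint is uniform on an interval of length $\ell_0/2$. So for every $j$,
$$\Pr(\text{a fixed interval of length }y\text{ contains a level-}j\text{ midpoint})\le2y/\ell_j.\tag{3}$$
It follows that $\mathbb E\Gamma\le\sum_{j<L}\ell_j\cdot2Sd/\ell_j=2LSd$.

**Concentration.** Each state is tested in at most one cell of each level. Since $|\mu|\le3H$, every recorded value has $|Y|\le4H^2$. Center each $Y$ by its conditional mean given the history at the arrival in the tested state.

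Let $\mathcal E$ be the event that, for every state, level and $k\le w$, the sum of the first $k$ centered values has absolute value below $4H^2\sqrt{2k\iota}$. The Azuma–Hoeffding inequality gives $\Pr(\mathcal E^c)\le2SLwe^{-\iota}\le1/w$.

**Tests in clean cells are correct on $\mathcal E$.** We use induction on time. Suppose $s$ is under test in a clean cell $C$ with midpoint $\mu$. Let $s'$ be any state in a later layer.

- If $s'$ holds $C$, then it is already marked, and by induction its mark is correct.
- Otherwise $s'$ was separated from $C$ by a test in an ancestor of $C$. That ancestor is clean, so the test was correct. Hence $R_{s'}$ lies on the same side of $C$ as the cell held by $s'$.

In both cases, the algorithm takes the action at $s'$ that is optimal at price $\mu$. The conditional mean of $Y$ is therefore exactly $I_t(s,\mu)/2$.

Let $y>0$ be the distance from $\mu$ to $R_s$. These conditional means all have the correct sign and magnitude at least $\kappa y/2$. On $\mathcal E$, the sum $Z$ cannot cross the wrong threshold, which completes the induction. Moreover, $Z$ crosses the correct threshold once $k\kappa y/2\ge8H^2\sqrt{2k\iota}$. So the test ends within
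$$k(y)=\Big\lceil\frac{512H^4\iota}{\kappa^2y^2}\Big\rceil\le\frac{1024H^4\iota}{\kappa^2y^2}$$
visits. The last inequality uses $y\le4H$.

**The bound on $\Delta$.** Work on $\mathcal E$. If all tests of $s$ so far were in clean cells, then its cell contains $R_s$. Otherwise, the first unsafe cell in which it was tested contains both $R_s$ and its current cell. Thus $\Delta\le\Gamma$ on $\mathcal E$. Since $\Delta\le4H$ always, the first claim follows.

**The bound on $\sum_tX_t$.** Episodes whose cell is not clean contribute at most $w\Gamma$. Those whose cell has level $L$ contribute at most $4H$. The event $\mathcal E^c$ contributes at most $4H$ in expectation. It remains to count tests in clean cells on $\mathcal E$.

Fix $s$ and $j<L$. Let $y_{s,j}$ be the distance from $R_s$ to the nearest level-$j$ midpoint; it depends only on $\xi$. Consider the episodes in which $s$ is under test at level $j$ and has had fewer than $k(y_{s,j})$ visits in that test, where $k(0)=\infty$. Each produces a visit with conditional probability at least $p$. Given $\xi$, their expected number is thus at most
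$$\min\{w,\Phi/y_{s,j}^2\},\qquad\text{where }\Phi=\frac{1024H^4\iota}{p\kappa^2}.$$
By (3), $\Pr(y_{s,j}\le y)\le2(d+2y)/\ell_j$. Hence
$$\ell_j\,\mathbb E\min\{w,\Phi/y_{s,j}^2\}\le\int_0^w\big(2d+4\sqrt{\Phi/x}\big)\,dx=2wd+8\sqrt{\Phi w}.$$
Summing over the $SL$ pairs $(s,j)$ proves the second claim. $\blacksquare$

### A.3 Proofs of Theorem 1, Theorem 2 and Corollary 1

Suppose the algorithm takes a suboptimal action at $s$ in episode $t$. Then either the cell of $s$ contains $\lambda_t$, or that cell and $W_t(s)$ lie on opposite sides of $\lambda_t$. In both cases $|W_t(s)-\lambda_t|\le X_t+\Delta$. By Lemma 1(b), the episode costs at most $H^2(X_t+\Delta)$.

There are at most $2T/w$ windows, and their values of $d$ sum to at most $D_n$. Lemma 2 now gives Theorem 1. Substituting $w(D_n)$ gives Theorem 2. Rounding $w$ upward adds $\tilde O(SH^2D_n)$, which is absorbed because $D_n\le2HT$.

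In Corollary 1, $X_t$ is the length of a longest held cell, and it never increases. Every final cell therefore has length at most $w^{-1}\sum_tX_t$. The error is at most this length plus $\Delta$, so Lemma 2 applies. $\blacksquare$

### A.4 Proof of Theorem 3

Kernels and prices are fixed in advance, and each block starts afresh. The return of each candidate window in each block can therefore be drawn before play begins.

With $k$ actions, $b$ rounds and payoffs in an interval of length $B$, EXP3 has expected regret $O(B\sqrt{bk\ln k})$ [25]. Here $B\le2H^2\tau$, $b=\lceil T/\tau\rceil$ and $k=O(\ln T)$. So the procedure loses $\tilde O(H^2T^{3/4})$ relative to any fixed candidate.

Each candidate divides $\tau$, so using it throughout is exactly Algorithm 1. Apply Theorem 1 to the largest candidate not exceeding $w(D_n)$. This candidate is either within a factor of two of $w(D_n)$ or equal to $\tau$. $\blacksquare$

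### A.5 The Lower Bound Construction

Fix an integer $J\ge1$ and a scale $\omega\in(0,1]$. Put
$$m=2J+1,\quad K=m(5J+1),\quad q=\frac1{4K},\quad\eta=\frac1{60K},\quad n_0=2J+6,\quad\Lambda=560K^2n_0.$$

**Tickets.** Define the grid
$$c_{\pm i}=\tfrac12\pm\tfrac\omega2(1-2^{-i}),\qquad0\le i\le J+1.$$
Adjacent gaps differ by a factor of at most two. For $|i|\le J$, let $u_i=c_{i+1}-c_{i-1}$. Let $\psi_i(\lambda)$ be the tent function supported on $[c_{i-1},c_{i+1}]$ with peak $u_i$ at $c_i$. Each $\psi_i$ is $3$-Lipschitz. Adjacent $u_i$ differ by a factor of at most two, $u_i\le\omega/2$, and $u_{\pm J}\le2^{-J}$.

**Terminal states.** There are $n_0$ absorbing states, copied across layers in the episodic version below. For each $c$ in the grid or in $\{0,1\}$, one has reward $ca$. A last state $\top$ has reward $1$ under both actions. Their optimal values per slot are
$$g_c(\lambda)=(c-\lambda)^+,\qquad g_\top(\lambda)=1+(-\lambda)^+.$$
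Write $[\lambda]$ for $\lambda$ clipped to $[0,1]$. Then $1=g_\top-g_0$ and $[\lambda]=g_\top-g_1$. With $e_-=u_i/(c_i-c_{i-1})$ and $e_+=u_i/(c_{i+1}-c_i)$, we also have
$$\psi_i=e_-\,g_{c_{i-1}}-(e_-+e_+)\,g_{c_i}+e_+\,g_{c_{i+1}}.$$
In each of these representations the coefficients sum to zero. Those of $\psi_i$ have absolute value at most $6$.

**Positions.** The arm passes through consecutive positions $h$. Their types $i(h)$ cycle through $-J,\dots,J$, with $i(1)=0$. There are two versions.

- *Episodic.* Here $\gamma=1$, the positions are the slots $1,\dots,H_0$ with $H_0=10KJ$, and $H=H_0+\Lambda$. Set $\Lambda_h=H-h$ and $q_h=q$, except that $q_{H_0}=1$. For some $\zeta\in[1-q,1]$, set $\alpha_h=\zeta^{h-1}$ and $\theta=(1-q)\zeta$. The last $K$ positions are *late*, and $H_0$ is *final*.
- *Stationary.* Here $\gamma=\Lambda/(\Lambda+1)$, and the positions form a cycle of length $mH$. Set $\Lambda_h=\Lambda$, $q_h=q$, $\alpha_h=1$ and $\theta=(1-q)\gamma$. No position is late or final.

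In both versions $1-\theta\le1/(2K)$, and no position occurs twice in an episode.

Each position has a secret bit $x_h\in\{0,1\}$. Write $i=i(h)$. The position is a *cash position* if it is late or $|i|=J$, and a *ticket position* otherwise. Its bonus is
$$B_h=u_i\quad\text{at a cash position},\qquad B_h=\sum_{l=i-1}^{i+1}\frac{u_i}{u_l}\psi_l\quad\text{at a ticket position}.$$
In both cases $0\le B_h\le u_i$, and $B_h=u_i$ on $[c_{i-1},c_{i+1}]$. At a ticket position, the three coefficients sum to at most $5$.

**Wallets.** A wallet is a pair $z=(k,y)$, with age $k\in\{0,\dots,K\}$ and ticket $y\in\{-J,\dots,J,\bot\}$. Its worth is $A_z=10k\psi_y$, where $\psi_\bot=0$. Under action $a$ at position $h$, it is updated as follows.

1. If $k=K$ or $h$ is final, pay $A_z$ in cash and set $k=0$. Otherwise, if $y=\bot$, or if $y=i$ and $a\ne x_h$, set $k=0$ and pay nothing. Either event is a *reset*.
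2. Form the balance $10k\psi_y$. Pay $ax_hB_h$ in cash at a cash position. Add it to the balance at a ticket position.
3. Write the balance as $\sum_lb_l\psi_l$. The next wallet is $z'=(k+1,y')$, where $y'=l$ with probability $b_l/(10\theta(k+1))$, and $y'=\bot$ otherwise.

Step 3 is valid because $\sum_lb_l\le10k+5\le10\theta(k+1)$ for $k<K$.

Let $\rho(z,a)$ be the cash paid. Let $F_z=A_z$ if $y=i$, $k<K$ and $h$ is not final, and let $F_z=0$ otherwise. Then, as functions of $\lambda$,
$$\rho(z,a)+\theta\,\mathbb EA_{z'}=A_z+ax_hB_h-\mathbf 1\{a\ne x_h\}F_z.\tag{4}$$

**Lock states.** A lock state consists of a position and three wallets $(z_1,z_2,z_3)$. The wallets are updated independently under the same action. The second and third serve only to obtain coverage. For any function $f$ of a wallet, write
$$\bar f=f(z_1)+\eta f(z_2)-\eta f(z_3).$$
The reward at a lock state is $c_{i-1}a$. Using the representations above, expand
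$$\alpha_h\bar\rho+(1-\alpha_h)\,a\,([\lambda]-c_{i-1})=\sum_e\beta_eg_e(\lambda),\tag{5}$$
where $e$ ranges over the terminal states. Then $\sum_e\beta_e=0$ and
$$|\beta_e|\le(1+2\eta)(60K+1)+1\le70K.$$

The arm exits to terminal state $e$ with probability $q_h/n_0+\beta_e/\Lambda_h$. This is at least $q_h/(2n_0)$. With the remaining probability $1-q_h$, it moves to the next position with the updated wallets.

**Lemma 3.** *Every lock state at position $h$ has Whittle index $W_h=c_{i-1}$ if $x_h=0$, and $W_h=c_{i+1}$ if $x_h=1$. The ratio in Definition 1 is at least $\alpha_h/7$.*

*Proof.* We claim that the optimal value is $C_h(\lambda)+\alpha_h\bar A$, where $C_h$ does not depend on the wallets. Assume this form at the next position, and put $f_h=c_{i-1}-\lambda+x_hB_h$. By (4) and (5), up to a term that depends only on $h$ and $\lambda$, the value of action $a$ is
$$\alpha_h\big(\bar A+af_h-\mathbf 1\{a\ne x_h\}\bar F\big)+(1-\alpha_h)\,a\,([\lambda]-\lambda).$$
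The advantage of activation is therefore
$$\alpha_h\big(f_h+(2x_h-1)\bar F\big)+(1-\alpha_h)([\lambda]-\lambda).$$
The last term is zero or has the sign of $W_h-\lambda$. It remains to compare $f_h+(2x_h-1)\bar F$ with $W_h-\lambda$.

*Inside $(c_{i-1},c_{i+1})$.* Here $f_h=W_h-\lambda$, which has sign $2x_h-1$. Also
$$\bar F\ge-10\eta K\psi_i\ge-\tfrac12|W_h-\lambda|.$$
So the ratio is at least $1/2$.

*Outside this interval.* Here $\bar F=0$. The ratio is $1$ if $x_h=0$ or $h$ is a cash position. In the remaining case there are three ranges.

- For $\lambda>c_{i+1}$, the ratio is at least $1$, because $B_h\le u_i$.
- For $\lambda\le c_{i-2}$, it equals $(c_{i-1}-\lambda)/(c_{i+1}-\lambda)\ge1/(1+2+4)$.
- On $[c_{i-2},c_{i-1}]$, both functions are affine, so the bound $1/7$ follows from the endpoints.

Thus the optimal action does not depend on the wallets, and it equals $x_h$ wherever $\bar F\ne0$. The optimal value at position $h$ then has the claimed form.

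In the episodic version, this is a backward induction from the final position, where the next wallets are worthless. In the stationary version, it shows that the Bellman operator preserves the closed set of functions of this form that have the correct terminal values. Its fixed point lies in that set. $\blacksquare$

**Entry and relabeling.** Let $\mathsf U$ be the uniform law on wallets, and let $\delta_\circ$ be the point mass at $(0,\bot)$. When the arm enters the lock states, its wallets are drawn independently from
$$\nu_1=\nu_2=\frac{\delta_\circ+\eta\mathsf U}{1+\eta},\qquad\nu_3=\mathsf U.$$
Every triple has probability at least $\nu_{\min}=1/\mathrm{poly}(J)$, and
$$\nu_1+\eta\nu_2-\eta\nu_3=\delta_\circ.\tag{6}$$
The time and position of entry will not depend on the actions or on $x$.

For every episode and position, relabel the triples by an independent uniform permutation, drawn in advance. This changes the kernel but leaves all rewards and indices unchanged. The DM may know everything except $x$ and these permutations.

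Let $\mathbb P_x$ be the law of the observations in $w$ episodes. Let $\mathbb P_\circ$ be their law when $\bar\rho$ is replaced by $0$ in (5). Let $p_{\rm late}$ be the probability that an episode exits from a late position, and let $\alpha_{\rm late}$ be the largest $\alpha_h$ at such a position. Both are zero in the stationary version.

**Lemma 4.** *The law $\mathbb P_\circ$ does not depend on $x$. For uniformly random $x$ and any algorithm,*
$$\mathbb E_x\,\mathrm{KL}(\mathbb P_\circ\|\mathbb P_x)\le w\Big(2\cdot4^{-J}+\tfrac14\,\alpha_{\rm late}^2\,\omega^2\,p_{\rm late}\Big).$$

*Proof.* The observed labels are uniform and independent of the wallets. The exit probability $q_h$ does not depend on the wallets either. So only the identity of the terminal state can carry information about $x$, and under $\mathbb P_\circ$ it carries none.

Condition on the observations up to an exit from position $h$. The wallets then have the law generated by $x$ and the observed actions. By linearity and (6), the mean of $\bar\rho$ equals the mean of $\rho$ for a single wallet that entered as $(0,\bot)$.

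Let $o$ be the probability that this wallet cashes a ticket other than $\bot$ at $h$. Let $v=\alpha_hu_i$ at a cash position, and $v=0$ otherwise. The two conditional laws of the terminal state differ in each coordinate by at most
$$\frac{60Ko+v}{q\Lambda}\le\frac{o+v}{2n_0}.$$
All their coordinates are at least $1/(2n_0)$. Bounding KL by $\chi^2$, their divergence is at most $(o+v)^2/2\le o+v^2$.

Under $\mathbb P_\circ$ the actions are independent of $x$, so we may fix them and average $o$ over $x$. Cashing a ticket at $h$ requires that the preceding $K-1$ positions contain no reset. This is clear when the age is $K$. At the final position it holds because late positions issue no tickets.

Split the last $K-m$ of these positions into $5J$ groups of $m$. If there has been no reset, a group starts with age $k\ge m$ and some ticket $y$. If $y=\bot$, a reset occurs at once. Otherwise the group contains a position $h'$ of type $y$. A step without a reset at age $k'$ keeps the ticket with probability at least $k'/(k'+1)$. So, with probability at least $k/(k+m)\ge1/2$, either a reset occurs before $h'$ or the ticket is still $y$ at $h'$. The bit $x_{h'}$ has not yet been used, and it differs from the action with probability $1/2$.

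Each group therefore contains a reset with conditional probability at least $1/4$. This gives $\mathbb E_xo\le(3/4)^{5J}\le4^{-J}$.

Finally, $v\le\alpha_{\rm late}\omega/2$ at late positions, and $v\le2^{-J}$ elsewhere. The chain rule for KL completes the proof. $\blacksquare$

### A.6 Proof of Theorem 4

Use the episodic version with $w=w(D)$ and
$$J=\lceil\log_2T\rceil,\qquad\zeta=(7\kappa)^{1/(H_0-1)},\qquad\pi_0=\frac{pH_0}{\nu_{\min}},\qquad\omega=\frac1{28\kappa\sqrt{w\pi_0}}.$$
The arm has size $\mathrm{poly}(J)$. For large $C$, we have $p\le\pi_0\le1/4$. The hypothesis $\max\{1,D\}\le p\kappa^2T$ gives $wp\kappa^2\ge1$, so $\omega\le1$. It also gives $1-\zeta\le\ln T/(H_0-1)\le q$.

**Coverage.** With probability $1-\pi_0$, the arm enters the lock states in slot $1$. Otherwise it starts in a dormant state with zero reward. It leaves that state at a uniformly random slot in $\{2,\dots,H_0+1\}$, independently of the actions. It then enters the lock states, or a fixed terminal state if the slot is $H_0+1$.

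Under every policy, each lock or dormant state is visited with probability at least $\pi_0\nu_{\min}/H_0=p$. Each terminal state is occupied in each slot $h\ge2$ with probability at least $3q/(8n_0)\ge p$.

**Indexability.** Terminal and dormant states have transitions that ignore the action. Their indices are fixed, and their ratio in Definition 1 is $1$. By Lemma 3, the ratio at lock states is at least $\alpha_{H_0}/7=\kappa$.

**Variation.** Draw a fresh uniform $x$ for each window of $w$ episodes. If $w=T$, the indices are constant. Otherwise their variation is at most
$$\frac{\omega T}{w}\le\frac{T}{\kappa\sqrt p\,w^{3/2}}\le D.$$

**Information.** Fix a window and condition on the earlier ones. Since $\zeta^K\ge3/4$, we have $\alpha_{\rm late}\le14\kappa$. Also
$$p_{\rm late}\le\pi_0+(1-q)^{H_0-K}\le\pi_0+4^{-J}.$$
Lemma 4 then gives
$$\mathbb E_x\,\mathrm{KL}(\mathbb P_\circ\|\mathbb P_x)\le3w4^{-J}+49w\kappa^2\omega^2\pi_0\le\frac3T+\frac1{16}\le\frac18.$$
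By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

**Regret.** In any episode of the window, consider the event that the arm starts in a lock state and $a_1\ne x_1$. Averaged over $x$, it has probability at least $3/8$ under $\mathbb P_\circ$, and hence at least $1/8$ under $\mathbb P_x$.

At price $1/2$, the optimal first action is $x_1$, and $|W_1-1/2|=\omega/4$. By Lemma 3 and (2), each episode has expected regret at least $\frac18\cdot\frac{\omega}{28}$. The total is at least
$$\frac{T\omega}{224}\ge\frac{T}{\mathrm{poly}(J)\,\kappa\sqrt{pw}}\ge\frac{\Psi(D)}{\mathrm{poly}(J)}.$$
The last step uses $w\le T$ and $w\le2(T^2/(p\kappa^2D^2))^{1/3}$. Some realization of the bits and permutations attains this average. $\blacksquare$

### A.7 Proof of Theorem 5

**(a)** As in Lemma 1, $|W(s)|\le G$ and $|I_t(s,\lambda)|\le G|W(s)-\lambda|$. Put $\delta=\kappa^2\varepsilon/(8G)$.

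The algorithm maintains a price $\mu$ and a set of finished states. The invariant is that finished states have $W(s)\le\mu$ and the others have $W(s)\ge\mu$. Initially $\mu=-G$ and no state is finished. Under the invariant, idling exactly in the finished states is optimal at $\mu$ for every kernel.

In each iteration we compute an estimate $\hat I_s$ for every unfinished $s$. Follow this optimal policy, except for a fair coin flip at the first visit to $s$ within the first $H/2$ slots. Record $2Y$, with $Y$ as in Algorithm 1. Its conditional mean is within $4G^2\gamma^{H/2}\le\delta/2$ of $I_t(s,\mu)$, and $|2Y|\le4G^2$.

Let $\hat I_s$ be the average of $\tilde O(G^4/\delta^2)$ such values. With high probability, collecting them takes $\tilde O(G^4/(p\delta^2))$ episodes, and the Azuma–Hoeffding inequality gives
$$\kappa(W(s)-\mu)-\delta\le\hat I_s\le G(W(s)-\mu)+\delta.$$
Let $W^\circ$ be the smallest unfinished index, and let $b=\min_s\hat I_s$.

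*If $b>2\delta$,* increase $\mu$ by $(b-\delta)/G$. This is at most $W^\circ-\mu$, so the invariant is kept. Since
$$b-\delta\ge\frac{b+\delta}3\ge\frac{\kappa(W^\circ-\mu)}3,$$
the distance to $W^\circ$ is multiplied by at most $1-\kappa/(3G)$. This case requires $W^\circ-\mu>\delta/G$, so it occurs $\tilde O(G/\kappa)$ times in a row.

*If $b\le2\delta$,* then $W^\circ-\mu\le3\delta/\kappa\le3\varepsilon/8$. States with index $W^\circ$ have $\hat I_s\le4G\delta/\kappa=\kappa\varepsilon/2$. All other unfinished states have $\hat I_s\ge\kappa\sigma-\delta>\kappa\varepsilon/2$. Finish the states with $\hat I_s\le\kappa\varepsilon/2$, output $\mu$ as their index, and increase $\mu$ by $\varepsilon/2$. The new price lies in $[W^\circ,W^\circ+\sigma/2]$, so the invariant is kept.

There are $\tilde O(SG/\kappa)$ iterations, each with at most $S$ estimates. A union bound over the estimates gives the stated number of episodes.

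**(b)** Use the stationary version with $\omega=1$, entering the lock states at a uniformly random position in slot $1$. By Lemma 3, $\kappa=1/7$. All indices lie in the grid or in $\{0,1\}$, so they are $2^{-J-2}$-separated.

Each lock state is the first state with probability at least $\nu_{\min}/(mH)$. Each terminal state is the second with probability at least $q/(2n_0)$. This gives the stated coverage.

For $w\le\sigma^{-2}/256=4^J/16$, Lemma 4 bounds the average KL by $1/8$. The average total variation distance is then at most $1/4$. The index at position $1$ is $1/4$ or $3/4$, according to $x_1$. Under $\mathbb P_\circ$, any estimate misses it by at least $1/4$ with average probability at least $1/2$. Under $\mathbb P_x$, this average probability is at least $1/4$. $\blacksquare$

### A.8 Proof of Theorem 6

The claim is trivial if $\sigma<1/T$, so assume otherwise. By Corollary 1 and Markov's inequality, there are
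$$w_0=\tilde O\Big(\frac{S^2H^4}{p\kappa^2\sigma^2}\Big),\qquad d_0=\tilde\Omega(\sigma/S),\quad d_0\le\sigma/8,$$
with the following property. A run of $w_0$ episodes with $d\le d_0$ has error at most $\sigma/4$ with probability at least $3/4$, given the past.

Divide time into phases of $\tau$ episodes. Start each phase with $O(\ln(NT))$ such runs for every arm. Probe at most $M$ arms at a time and leave the others idle, so the constraint holds. This takes $\tau_0=\tilde O(Nw_0/M)$ episodes. For the rest of the phase, activate the $M$ arms with the largest median estimates.

At most $D/d_0$ phases contain an index change larger than $d_0$. In any other phase, with probability at least $1-1/T$, all medians stay within $3\sigma/8$ of the current indices. The policy then coincides with the Whittle index policy in every episode after the probing that is not counted by $T_\sigma$.

An episode has total reward at most $NH$. The expected loss is therefore at most
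$$NH\big(T_\sigma+\tau_0\lceil T/\tau\rceil+\tau D/d_0+1\big).$$
Take $\tau=\min\{T,\lceil\sqrt{\tau_0Td_0/D}\rceil\}$, and use $D\le2NHT$ to absorb the rounding. $\blacksquare$
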